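# The Price of Normality in Two-Timescale Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close to Gaussian an estimator of the solution of a linear two-timescale stochastic approximation (TTSA) problem can be. Suppose the covariance may exceed that of the Polyak–Ruppert average by a factor $1+\eta$. For $\eta\lesssim n^{-1/3}$, the smallest possible error, in convex distance or in total variation, is $\min\{n^{-1/2},(n\eta)^{-1}\}$ up to logarithms. Above this threshold it is $\eta^{\Theta(n\eta^3)}$. We prove this for Markov noise with $\eta$ up to about $n^{-8/25}$, and for independent noise with $\eta$ up to a constant. Hence an asymptotically efficient estimator can be Gaussian up to an error smaller than every power of $n$, and the price is about $n^{2/3}$ observations. We also give an online algorithm that reaches this threshold, up to logarithms, with the memory and per-sample cost of TTSA. The results apply to GTD and TDC.

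## 1 Introduction

Two-timescale stochastic approximation (Borkar 1997) solves coupled equations from a stream of noisy data. It underlies the policy evaluation methods GTD and TDC (Sutton et al. 2008, 2009). In the linear case, the unknown $(\theta^\star,w^\star)$ solves
$$A_{11}\theta+A_{12}w=b_1,\qquad A_{21}\theta+A_{22}w=b_2 .$$
We write this system as $Au=b$, with $u=(\theta,w)\in\mathbb R^p$ and $\theta\in\mathbb R^d$. The learner observes noisy coefficients $Y_k=(\mathbf A(X_k),\mathbf b(X_k))$ and runs
$$u_{k+1}=u_k+\operatorname{diag}(\beta_kI,\gamma_kI)\{\mathbf b(X_{k+1})-\mathbf A(X_{k+1})u_k\}.\tag{1}$$
For suitable step sizes, the Polyak–Ruppert average satisfies $\sqrt n(\bar\theta_n-\theta^\star)\Rightarrow\mathcal N(0,\Sigma)$ (Mokkadem and Pelletier 2006; Hu et al. 2024). We call any estimator with this limit *efficient*.

The reliability of confidence sets depends on the accuracy of this Gaussian approximation (GAR). Butyrin et al. (2025) bound the error for the average and for the last iterate, whose variance is larger. They optimize the two timescales and report the rates $n^{-1/4}$ for martingale noise and $n^{-1/6}$ for Markov noise. They leave lower bounds and confidence intervals open. For one timescale and independent noise, the rate $n^{-1/2}$ is now known, and the average cannot do better (Butyrin et al. 2026).

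These results concern a particular recursion. Behind them is a question about the problem itself: *how Gaussian can an estimator of $\theta^\star$ be made, at what cost in variance, and is Markov noise intrinsically harder?* Our contributions are as follows.

- We find the optimal trade-off between excess variance and GAR error over all estimators (Theorem 1). It has a phase transition at relative excess variance $n^{-1/3}$, beyond which the error is superpolynomially small. The trade-off is the same for Markov and independent noise below, at and somewhat beyond the transition.
- We prove the lower bounds locally, around every independent-noise model with nonzero skewness (Theorem 2). They apply to all step sizes, timescale separations and averaging rules.
- We construct an efficient online algorithm from mini-batch runs of (1). Its GAR error under Markov noise is superpolynomially small (Theorem 3). It gives confidence intervals of the same accuracy without covariance estimation or a bootstrap.

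**Notations.** We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $z\cdot x=\sum z_ix_i$, also for complex vectors. The distances $\mathsf d_K\le\rho^{\rm Conv}\le\mathsf d_{\rm tv}$ are the largest differences of probabilities over half-spaces, convex sets and Borel sets. Unless stated otherwise, $c,C>0$ depend only on $p$ and on the constant $K$ of Section 3, and may change from line to line. The symbol $\asymp_{\log}$ means equality up to constants and powers of $\log n$.

**Related works.** Limit laws for averaged and two-timescale schemes go back to Polyak and Juditsky (1992) and Konda and Tsitsiklis (2004). Wasserstein rates for TTSA are due to Kong et al. (2025). Rates for one timescale with Markov noise appear in Samsonov et al. (2025), Cai et al. (2026) and Zhang and Xie (2026). None of these rates is faster than $n^{-1/2}$.

Classical higher-order theory shows that efficient estimators with a regular stochastic expansion share the same leading skewness (Pfanzagl and Wefelmeyer 1985). Edgeworth and bootstrap methods correct quantiles to a fixed order (Hall 1992). We instead change the law of the estimator, which is closer to the comparison of experiments. Mammen (1987) studies optimal local Gaussian approximation of exponential families. Lou et al. (2024) use signed kernels and rejection sampling to turn an observation from certain known location families into a nearly Gaussian one, at the cost of a large variance inflation. In our setting the noise law is unknown, the data are dependent, the parameter is nonlinear in the mean, and the inflation vanishes. Borrowed techniques are credited where they are used.

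## 2 Gaussian Approximation for randomized estimators

The usual proofs write a statistic as $W+D$, with $W$ linear, and show that $D$ is small. We *design* $D$ to cancel the non-Gaussian part of $W$. This involves two tasks:

1. Compute from the data a function $\Psi$ such that $\mathbb E[e^{z\cdot W+\Psi(z)}]$ is almost the desired Gaussian moment generating function.
2. Given the data, draw a vector whose cumulant generating function is almost $\Psi$.

The vector $D$ has a variance budget of order $\eta$, and it must carry a third cumulant of order $n^{-1/2}$. Its standardized skewness is therefore of order $(n\eta^3)^{-1/2}$, which explains the threshold. The next proposition solves the second task.

**Proposition 1.** *Let $\Psi$ be holomorphic on $\{z\in\mathbb C^d:\|z\|\le\eta\sqrt n\}$ and real at real points, with $\Psi(0)=0$. Put $T=\nabla\Psi(0)$ and $V=\nabla^2\Psi(0)$, and suppose that*
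$$C_0^{-1}\eta I\preceq V\preceq C_0\eta I,\qquad |\Psi(z)-T\cdot z-\tfrac12z^\top Vz|\le C_0\|z\|^3/\sqrt n .\tag{2}$$
*There is a random vector $\xi$, whose law is an explicit function of finitely many Taylor coefficients of $\Psi$, such that for real $\|t\|\le c\eta\sqrt n$,*
$$|\mathbb Ee^{it\cdot\xi}-e^{\Psi(it)}|\le\begin{cases}C\|t\|^4/(n\eta),&n\eta^3\le C_1,\\ \{C\|t\|/(\eta\sqrt n)\}^{c_1n\eta^3},&n\eta^3>C_1.\end{cases}$$
*The constants $c,c_1,C,C_1>0$ depend only on $d$ and $C_0$.*

We pass from characteristic functions to total variation as follows.

**Proposition 2.** *Let $\chi$ and $\chi_0$ be the characteristic functions of a law $\nu$ and of a nondegenerate Gaussian law $\nu_0$ with covariance at most $CI$. If $\|\chi-\chi_0\|_{L^2(\mathbb R^d)}\le\epsilon\le1/2$, then $\mathsf d_{\rm tv}(\nu,\nu_0)\le C\epsilon\log^{d/4}(1/\epsilon)$.*

Both propositions are proved in Appendix E.

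## 3 Optimal GAR for TTSA problems

**Assumptions and definitions.** We view $Y_k$ as a vector in $\mathbb R^q$, $q=p^2+p$, and fix an integer $K\ge5p$.

**A1.** $(X_k)$ is a Markov chain on a Polish space, with kernel $\mathrm P$, invariant law $\pi$ and arbitrary initial law. Moreover, $\sup_{x,x'}\mathsf d_{\rm tv}(\mathrm P^K(x,\cdot),\mathrm P^K(x',\cdot))\le1/4$.

**A2.** $\sup_x\|(\mathbf A(x),\mathbf b(x))\|\le K$, and the mean $\mu=\mathbb E_\pi Y_1=(A,b)$ satisfies $\|A^{-1}\|\le K$.

Let $\vartheta(A,b)$ be the first $d$ coordinates of $A^{-1}b$, so that $\theta^\star=\vartheta(\mu)$. Let $J(y)$ be the Jacobian of $\vartheta$, put $J=J(\mu)$, and let $\Gamma$ be the long-run covariance of $(Y_k)$. The Polyak–Ruppert covariance is $\Sigma=J\Gamma J^\top$.

**A3.** $\Sigma\succeq K^{-1}I$.

Let $\mathcal M$ be the class of models satisfying A1–A3, and let $\mathcal M_{\rm iid}$ be its subclass with i.i.d. observations. An *estimator* is a measurable function of $Y_1,\dots,Y_n$ and of independent auxiliary randomness. It may depend on $n,\eta,K$, but not on the model. For a class $\mathcal C$ and a distance $\mathsf d$, set
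$$\delta_n(\eta)=\inf_{\hat\theta}\ \sup_{\mathcal C}\ \mathsf d\big(\sqrt n(\hat\theta-\theta^\star),\ \mathcal N(0,(1+\eta)\Sigma)\big).$$

### 3.1 The trade-off between variance and normality

**Theorem 1.** *Let $\mathsf d$ be $\rho^{\rm Conv}$ or $\mathsf d_{\rm tv}$, and let $\mathcal C$ be $\mathcal M$ or $\mathcal M_{\rm iid}$. There are $c_0,\eta_0,c,C>0$ such that, for all sufficiently large $n$,*
$$\delta_n(\eta)\asymp_{\log}\min\Big\{\frac1{\sqrt n},\frac1{n\eta}\Big\}\qquad\text{if }0\le\eta\le c_0n^{-1/3},$$
$$\eta^{Cn\eta^3}\le\delta_n(\eta)\le\eta^{cn\eta^3}\qquad\text{if }c_0n^{-1/3}\le\eta\le\eta_{\max}.$$
*Here $\eta_{\max}=n^{-8/25}/\log^2n$ for $\mathcal M$, and $\eta_{\max}=\eta_0$ for $\mathcal M_{\rm iid}$.*

**Proof sketch.** We linearize $\vartheta$ at a pilot estimate and let $W$ be the resulting linear statistic of the remaining trajectory. Under the complex measure $e^{it\cdot W}d\mathbb P$, separated windows of that same trajectory are still almost independent. Their law determines $\theta^\star$, $\Sigma$ and $\mathbb Ee^{it\cdot W}$ up to exponentially small errors. This yields an almost unbiased estimate $e^{\Psi(it)}$ of the ratio of the target characteristic function to $\mathbb Ee^{it\cdot W}$. We verify (2) and apply Proposition 1. The details are in Appendix B. The lower bounds follow from Theorem 2.

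**Discussion.** The order $n^{-1/2}$ is optimal only while $\eta\lesssim n^{-1/2}$. At $\eta=n^{-2/5}$ the optimal error is about $n^{-3/5}$. At $\eta=Ln^{-1/3}$ with $L\ge 1$ it is $n^{-\Theta(L^3)}$. At $\eta=n^{-1/3+\epsilon}$, for small $\epsilon>0$, it is $\exp\{-\Theta(n^{3\epsilon}\log n)\}$. All these estimators are efficient.

In the stated range, superpolynomial accuracy is possible if and only if $n\eta^3\to\infty$. Inflating the variance by $1+\eta$ amounts to giving up about $n\eta$ observations. The critical number is thus $n^{2/3}$, with or without Markov dependence.

### 3.2 Local lower bounds

Fix an i.i.d. model with law $P_0$ satisfying A2 and A3 strictly, and a unit vector $e\in\mathbb R^d$. Put $f=e\cdot\vartheta$ and $\psi=e^\top J(Y-\mu)$, and define
$$\mathfrak s=\mathbb E\psi^3+3D^2f(\mu)\big[\mathbb E(\psi Y),\mathbb E(\psi Y)\big].$$
This is the usual skewness coefficient of the plug-in estimator. Let $P_\tau\propto e^{\tau\psi}P_0$ for $|\tau|\le\tau_0$, with $\tau_0$ so small that these models belong to $\mathcal M_{\rm iid}$. Put $\varsigma(\tau)=e^\top\Sigma(P_\tau)e$.

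**Theorem 2.** *Assume $\mathfrak s\ne0$. For any estimator $\hat\theta$ and positive function $\sigma^2$, let*
$$\delta=\sup_{|\tau|\le\tau_0}\mathsf d_K\big(\sqrt n\,e\cdot(\hat\theta-\theta^\star(P_\tau)),\ \mathcal N(0,\sigma^2(\tau))\big),$$
*where the data are drawn from $P_\tau$. For large $n$, with constants depending only on $P_0,e,\tau_0$:*

*(i) If $\eta\le c_0n^{-1/3}$ and $|\sigma^2/\varsigma-1|\le\eta$, then $\delta\ge c\min\{n^{-1/2},(n\eta)^{-1}\}/\log^4n$.*

*(ii) If $c_0n^{-1/3}\le\eta\le\eta_0$ and $\sigma^2=(1+\eta)\varsigma$, then $\delta\ge\eta^{Cn\eta^3}$.*

**Proof sketch.** Near-normality along the family $P_\tau$ determines the moments of the difference between $\hat\theta$ and the efficient linear statistic. If $\delta$ is too small, these moments violate the Cauchy–Schwarz inequality. This is a quantitative, higher-order form of the convolution theorem (Hájek 1970) and of Bickel's proof of it by analytic continuation. See Appendix C.

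**Discussion.** Part (i) allows any variance close to the efficient one, so a different normalization cannot remove the threshold. To obtain the lower bounds of Theorem 1, take $\mathbf A\equiv I$, let $\mathbf b$ have independent Bernoulli$(1/3)$ coordinates, and let $e$ be a coordinate vector. Then $\mathfrak s=2/27$.

## 4 GAR for an online TTSA algorithm

The estimator of Theorem 1 inverts a matrix and computes many moments. We now use only the residuals $H_k(u)=\mathbf b(X_k)-\mathbf A(X_k)u$ and the products $\mathbf A(X_k)u$.

**A4.** The constant step matrix $\mathsf S=\operatorname{diag}(\beta I,\gamma I)$ satisfies $\|\mathsf S\|\le K$ and $\|(I-\mathsf SA)^j\|\le K(1-1/K)^j$ for all $j\ge0$.

Suppose, as is standard for TTSA, that $-A_{22}$ and $-\Delta$ are Hurwitz, where $\Delta=A_{11}-A_{12}A_{22}^{-1}A_{21}$. As $\beta/\gamma\to0$, the eigenvalues of $\mathsf SA$ are asymptotic to those of $\gamma A_{22}$ and $\beta\Delta$. So A4 holds for some $K$ once $\beta/\gamma$ and $\gamma$ are small.

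Set
$$m=\lfloor(n\eta^3)^{1/13}\rfloor,\quad B=\Big\lfloor\frac{\eta n}{100m^2}\Big\rfloor,\quad M=\Big\lceil\frac m\eta\Big\rceil,\quad N=\Big\lfloor\frac{(1-\eta)n}{M+m}\Big\rfloor,\quad s^2=\frac{\eta N}m,\quad s_1^2=\frac\eta{mn}.$$
A *batch* consists of $B$ consecutive new observations, and a *block* consists of $M$. We skip $m$ observations before each batch and each block. For a block, put $\zeta(u)=M^{-1/2}\sum_kH_k(u)$. The algorithm uses three subroutines.

- **Pilot.** Starting from $0$, make $m$ steps of (1) with step matrix $\mathsf S$, averaging each update over a new batch. Project the result on the ball of radius $K^2$.
- **Solve$(g)$.** Do the same with $\mathbf b(X_k)$ replaced by $g$, and without projection.
- **Tilt$(\Xi)$.** Here $\Xi$ is a random real function, evaluated on new data at each call. Draw $\nu\sim\mathrm{Poisson}(2m)$ and independent $Z_1,\dots,Z_{5m}\sim\mathcal N(0,I_p)$. For each $j\le\min(\nu,4m)$, redraw $Z_j$ once with probability $(1-[\Xi(Z_j)])/2$, where $[\cdot]$ clips to $[-1,1]$. Return $\sum_jZ_j$.

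**Algorithm 1.**

1. Compute $u_0=\mathrm{Pilot}$.
2. Read $\nu'\sim\mathrm{Poisson}(N)$ blocks and set
$$g=(N\sqrt M)^{-1}\Big\{\sum_{i\le\nu'}\zeta_i(u_0)+s\,\mathrm{Tilt}(\Xi_1)\Big\}.$$
To evaluate $\Xi_1(x)$, compute a new pilot $u'$ and average over $\lceil s^2/100\rceil$ new blocks the quantity
$$-\frac Nm\Big\{e^{x\cdot h-\|h\|^2/2}-1-x\cdot h-\frac{(x\cdot h')^2-\|h'\|^2}2\Big\},\qquad h=\frac{\zeta(u_0)}s,\quad h'=\frac{\zeta(u')}s .$$
Here $h$ and $h'$ use the same block.
3. Compute $v_0=\mathrm{Solve}(g)$. Return $\hat u=u_0+v_0+s_1\mathrm{Tilt}(\Xi_2)$, where $\Xi_2(x)=x\cdot(\mathrm{Solve}(g)-v_0)/(ms_1)$.

If more than $n$ observations are requested, the algorithm returns $0$. It makes one pass, stores $O(p)$ numbers, and evaluates at most two residuals per observation.

Let $\Omega_\infty$ be the long-run covariance of $H_k(u^\star)$, and put $\Sigma_\infty=A^{-1}\Omega_\infty A^{-\top}$. The upper left block of $\Sigma_\infty$ is $\Sigma$.

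**Theorem 3.** *Assume A1, A2 and A4. Let $\eta\le1/2$ and $n\eta^3\ge\log^{14}n$, with $n$ large. There is a deterministic matrix $\Sigma_n$, independent of the initial law, such that $\|\Sigma_n-\Sigma_\infty\|\le C\eta$ and*
$$\mathsf d_{\rm tv}\big(\sqrt n(\hat u-u^\star),\mathcal N(0,\Sigma_n)\big)\le C\exp\{-c(n\eta^3)^{1/13}\}.$$

**Proof sketch.** A product of a Poisson number of independent factors moves an expectation into an exponent, as in the Poisson estimator of Beskos et al. (2006). Through this identity, the first tilt removes all cumulants of $g$ beyond the second. It also makes the covariance of $g$ independent of $u_0$. The second tilt replaces the error made in solving $Av=g$ by Gaussian noise. See Appendix D.

**Discussion.** By Theorem 2(i), superpolynomial accuracy is impossible for $\eta\ll n^{-1/3}$. The range of $\eta$ in Theorem 3 is therefore optimal up to logarithms. We have not optimized the exponent $1/13$.

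For inference, run the algorithm on a fixed number $r\ge2$ of consecutive stretches of length $n$. Theorem 3 holds for every initial law, so the outputs are jointly close to $r$ i.i.d. Gaussian vectors with mean $u^\star$. Student's interval for any linear functional of $u^\star$ then has coverage error at most $Cr\exp\{-c(n\eta^3)^{1/13}\}$.

## 5 Applications to TDC and GTD

Both methods have the form (1), with $X_k$ a state–action–next-state triple. A uniformly ergodic state chain gives A1. Assume that features and rewards are bounded, and that the TD matrix and the feature second-moment matrix are nonsingular. Then $A_{22}$ and $\Delta$ are positive definite (Butyrin et al. 2025), which gives A2 and A4.

A residual costs $O(d)$ operations for $d$ features. Algorithm 1 is thus a linear-cost, single-trajectory policy evaluation method. It has the limiting covariance of averaged GTD or TDC and a superpolynomially small GAR error. If $\Sigma\succ0$, the upper bounds of Theorem 1 apply as well.

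The lower bounds also hold within this class. Take i.i.d. Bernoulli$(1/3)$ states, reward equal to the state, and one constant feature. Then $\theta^\star$ is proportional to the mean reward and $\mathfrak s\neq0$. The family $P_\tau$ only changes the transition probability.

## 6 Conclusion

We have identified the optimal exchange between variance and normality for linear TTSA problems, and reached its threshold with an online algorithm. The results concern bounded observations in fixed dimension. The estimators are randomized, and the constants have not been tuned for practice. Two questions remain open. One is the exact exponent for Markov noise when $\eta\gg n^{-8/25}$. The other is whether the exponent $n\eta^3\log(1/\eta)$ can be attained with $O(p)$ memory.

## Appendix A. Tools for Markov chains

Write $S_j=Y_1+\dots+Y_j$. We use three standard facts.

**(F1)** Under A1, the mean of $j$ consecutive values of a bounded function deviates from its $\pi$-mean by more than $t$ with probability at most $Ce^{-cjt^2}$ (Paulin 2015, Corollary 2.10). The same bound holds for bounded i.i.d. vectors in a Hilbert space (Pinelis 1994, Theorem 3.5).

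**(F2)** Consider at most $n$ segments of the chain, each preceded by a gap of length $m$. Their joint law is within $Cne^{-cm}$ in total variation of the law of independent stationary segments. This follows from A1 by successive conditioning.

**(F3)** (Nagaev 1957; Hennion and Hervé 2001.) Let $\mathrm P_vg(x)=\mathbb E_x[e^{v\cdot Y_1}g(X_1)]$ act on bounded functions. For complex $\|v\|\le c$, it has an eigenvalue $\lambda(v)$ with a rank-one eigenprojection $\Pi_v=h_v\otimes\nu_v$, $\nu_v(h_v)=1$, such that
$$\mathrm P_v^j=\lambda(v)^j\{\Pi_v+O(e^{-cj})\}.$$
The functions $\Lambda=\log\lambda$ and $\Pi_v$ are holomorphic and bounded. Moreover, $\Pi_0=1\otimes\pi$, $\Lambda(0)=0$, $\nabla\Lambda(0)=\mu$ and $\nabla^2\Lambda(0)=\Gamma$. The constants are uniform over $\mathcal M$, because they involve only resolvent bounds for $\mathrm P$ and the estimate $\|\mathrm P_v-\mathrm P\|\le C\|v\|$.

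Put $\omega(v)=\pi(h_v)\nu_v(1)$. A *window* consists of $m+1$ consecutive observations. Define a complex measure on windows by
$$Q_v(g)=\lambda(v)^{-m-1}\int\nu_v(dx)\,\mathbb E_x\big[e^{v\cdot S_{m+1}}g(Y_1,\dots,Y_{m+1})h_v(X_{m+1})\big].$$
It has total mass one, and $Q_0$ is the stationary law.

**Lemma 1.** *Let $m\ge\log^2n$ and $\|v\|,\|s\|\le c/m$.*

*(a) The total variation norm of $Q_v-Q_0$ is at most $Cm\|v\|$.*

*(b) For $j\in\{m,m+1\}$,*
$$Q_v(e^{s\cdot S_j})=\{\lambda(v+s)/\lambda(v)\}^j\{\nu_v\Pi_{v+s}h_v+O(e^{-cm})\}.$$
*Here $\nu_v\Pi_{v+s}h_v$ equals $\omega(s)$ if $v=0$, and $\omega(v)$ if $s=-v$.*

*(c) Let $v$ be purely imaginary. Take $k$ windows in a stationary trajectory of length $n_1\le n$, separated from each other and from both ends by at least $m$ steps. For any bounded function $g$ of these windows,*
$$\mathbb E[e^{v\cdot S_{n_1}}g]=\omega(v)\lambda(v)^{n_1}Q_v^{\otimes k}(g)+O(ne^{-cm})\sup|g|.$$

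*Proof.* The map $v\mapsto Q_v$ is holomorphic and bounded for $\|v\|\le 2c/m$, so Cauchy's estimate gives (a). Part (b) follows from (F3) and the identity $Q_v(e^{s\cdot S_j})=\lambda(v)^{-j}\nu_v\mathrm P_{v+s}^jh_v$.

For (c), replace the kernels $\mathrm P_v^j$ of the $k+1$ gaps by $\lambda(v)^j\Pi_v$, one at a time. Since $v$ is imaginary, $|\lambda(v)|\le1$ and all kernels involved have norm at most $1+Ce^{-cm}$. Each replacement therefore costs at most $Ce^{-cm}\sup|g|$. The resulting integral factorizes as stated. ∎

## Appendix B. Upper bounds of Theorem 1

We may assume $\eta\ge\eta_1:=n^{-1/2}\log^{19}n$. For smaller $\eta$ we use the estimator for $\eta_1$, since the two Gaussian targets are within $C\eta_1$ of each other. Put
$$R=\lceil\log^2n+n\eta^3\log(1/\eta)\rceil .$$
The ratio $R/(n\eta^2)$ is as small as we wish when $\eta_0$ is small and $n$ is large. A factor $e^{-cR}$ absorbs any power of $n$. We distinguish two cases.

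- **Case M:** $\eta\le n^{-8/25}/\log^2n$, and the model is in $\mathcal M$. Put $m=\lceil R\log^2n\rceil$. Then $m^9=o(n\eta^2)$ and $m^2\eta\le1$.
- **Case I:** $\eta$ is larger, and the data are i.i.d. Put $m=0$. Then $\lambda(v)=\mathbb Ee^{v\cdot Y}$, $\omega\equiv1$, and $Q_v$ is the exponentially tilted law of $Y$. Lemma 1(b,c) holds for small $v,s$, and all errors of the form $O(ne^{-cm})$ below are zero.

### B.1 The estimator

Let $\mu_0$ be the mean of the first $n_0=\lfloor\eta n/4\rfloor$ observations, and put $J_0=J(\mu_0)$. By (F1), $\|\mu_0-\mu\|^2\le R/(n\eta)$ with probability at least $1-Ce^{-cR}$. We condition on such a pilot.

Skip $m$ observations, and call the remaining $n_1=n-n_0-m$ the *main segment*. By (F2), we may treat it as stationary. Let $S$ be its sum, and put
$$\eta'=\eta/(4K),\qquad v=v(z)=\sqrt n\,J_0^\top z/n_1\quad(z\in\mathbb C^d).$$

Let $\varphi(y)=\big((y/(2K(m+1)))^{\otimes j}\big)_{j\ge1}$. The *feature* of a window is $(\varphi(S_m),\varphi(S_{m+1}))$. It lies in the unit ball of the Hilbert space $\mathcal H=\big(\bigoplus_{j\ge1}(\mathbb R^q)^{\otimes j}\big)^2$. Let $x(v)$ be its mean under $Q_v$, and put $x_*=x(0)$.

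For $x=(x^0,x^1)$ in the complexification of $\mathcal H$, define
$$M^i_x(s)=1+\sum_{j\ge1}\frac{(2K(m+1)s)^{\otimes j}\cdot x^i_j}{j!},\qquad \ell_x=\log M_x^1-\log M^0_x .$$
The logarithms are holomorphic and bounded for $\|x\|\le3$ and $\|s\|\le c/(m+1)$. By construction, $M^i_{x(v)}(s)=Q_v(e^{s\cdot S_{m+i}})$.

With $\mu_x=\nabla\ell_x(-v)$ and $\Gamma_x=\nabla^2\ell_x(-v)$, set
$$F_z(x)=\sqrt n\,z\cdot\vartheta(\mu_x)+(n_1+m)\ell_x(-v)-\log M^0_x(-v)+\tfrac12z^\top\{(1+\eta)J(\mu_x)\Gamma_xJ(\mu_x)^\top-\eta'I\}z .$$
This function is known to the estimator, and $F_0\equiv0$. We need its values at two points.

*At $x(v)$.* Lemma 1(b) gives $\ell_{x(v)}(s)=\Lambda(v+s)-\Lambda(v)+O(e^{-cm})$. By Cauchy's estimate, this relation may be differentiated in $s$. Also $\log M^0_{x(v)}(-v)=\log\omega(v)-m\Lambda(v)+O(e^{-cm})$. Hence
$$\omega(v)\lambda(v)^{n_1}e^{F_z(x(v))}=\exp\big\{\sqrt n\,z\cdot\theta^\star+\tfrac12z^\top((1+\eta)\Sigma-\eta'I)z+O(ne^{-cm})\big\}.\tag{3}$$

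*At $x_*$.* In the same way, $F_z(x_*)=\Phi(z)+O(ne^{-cm})$, where, with $y=\nabla\Lambda(-v)$,
$$\Phi(z)=\sqrt n\,z\cdot\vartheta(y)+n_1\Lambda(-v)-\log\omega(-v)+\tfrac12z^\top\{(1+\eta)J(y)\nabla^2\Lambda(-v)J(y)^\top-\eta'I\}z .$$
The function $\Phi$ is holomorphic and $O(n)$ for $\|z\|\le c\sqrt n$. Its Taylor remainder after the quadratic term is therefore $O(\|z\|^3/\sqrt n)$. With $\varrho=n/n_1\le1+\eta/2$, expansion at $0$ gives
$$\nabla^2\Phi(0)=(1+\eta-\varrho)\Sigma+\varrho(J-J_0)\Gamma(J-J_0)^\top-\eta'I+O(1/n).$$
By A3 and the bound on the pilot, $\Phi$ satisfies (2).

Let $\chi_0(t)=\exp\{i\sqrt n\,t\cdot\theta^\star-\frac{1+\eta}2t^\top\Sigma t\}$ be the target characteristic function.

**Proposition 3.** *From the first half of the main segment and auxiliary randomness, one can compute a function $\Psi$ with the following properties. There is an event $\mathcal G$, determined by the same variables, with $\mathbb P(\mathcal G^c)\le Ce^{-cR}$. On $\mathcal G$, the function $\Psi$ satisfies the hypotheses of Proposition 1 with $C_0\le C$. Moreover, for $z=it$ with $\|t\|\le c\sqrt R$,*
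$$\big|e^{-\eta'\|t\|^2/2}\,\mathbb E[e^{v\cdot S}e^{\Psi(it)}\mathbf 1_{\mathcal G}]-\chi_0(t)\big|\le Ce^{-cR}.\tag{4}$$

Given the data, draw $\xi$ as in Proposition 1, and an independent $Z\sim\mathcal N(0,I)$. The estimator is
$$\hat\theta=J_0S/n_1+(\xi+\sqrt{\eta'}Z)/\sqrt n .$$
If a formula is undefined or does not give a probability law, we set the corresponding $J_0$ or $\xi$ to $0$. Thus the estimator does not need to know $\mathcal G$.

### B.2 Proof of the upper bounds

Let $\chi$ be the characteristic function of $\sqrt n\hat\theta$ given the pilot. We have $J_0\Gamma J_0^\top\succeq I/(2K)$. So (F3) gives $\|\mathrm P_v^{\lfloor n_1/2\rfloor}\|\le Ce^{-c\|t\|^2}$ for $z=it$ with $\|t\|\le c\sqrt n$. Condition on the first half of the main segment and use (4). For $\|t\|\le c\sqrt R$ we obtain
$$|\chi(t)-\chi_0(t)|\le Ce^{-c\|t\|^2}\sup_{\mathcal G}\big|\mathbb E[e^{it\cdot\xi}\mid\Psi]-e^{\Psi(it)}\big|+Ce^{-cR}.$$
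For $c\sqrt R\le\|t\|\le c\sqrt n$, both $|\chi|$ and $|\chi_0|$ are at most $Ce^{-c\|t\|^2}$. For larger $t$, both are at most $e^{-\eta'\|t\|^2/2}$. These two regions contribute at most $Ce^{-cR}$ to the $L^2$ norm.

If $n\eta^3\le C_1$, Proposition 1 gives $\|\chi-\chi_0\|_{L^2}\le C/(n\eta)$. Otherwise, with $k=c_1n\eta^3$, it gives
$$\|\chi-\chi_0\|_{L^2}\le C\{Ck/(n\eta^2)\}^{k/2}+Ce^{-cR}\le C(C\eta)^{k/2}+Ce^{-cR}.$$
Apply Proposition 2 and integrate over the pilot. This gives the bounds $C\log^{d/4}n/(n\eta)$ and $\eta^{cn\eta^3}$, respectively. When $c_0^3\le n\eta^3\le C_1$, the first bound is at most $\eta$, so it also has the second form. ∎

It remains to prove Proposition 3. We use Cauchy's estimate in the following form. If $g$ is holomorphic on the ball $B(y,r)$, then
$$|D^jg(y)[a_1,\dots,a_j]|\le\sup|g|\,(j/r)^j\prod_i\|a_i\| .\tag{5}$$

### B.3 Proof of Proposition 3 in Case M

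Put $z_0=\sqrt{m/\eta}$, $\varepsilon=z_0/\sqrt n$ and $\rho=m^{3/2}/\sqrt n$. Then $\rho\le\varepsilon=o(1/m)$ and $\|\mu_0-\mu\|\le\varepsilon$.

**(I) Oscillation of $F$.** Let $\|z\|\le z_0$ and $x\in B(x_*,\rho)$. Cauchy's estimate gives $\|\nabla^j(\ell_x-\ell_{x_*})(s)\|\le Cm^j\rho$ for $j\le2$ and $\|s\|\le C\varepsilon$. In particular, $\|\mu_x-\mu_0\|\le C(\varepsilon+m\rho)$. Taylor's formula gives
$$\sqrt n\,z\cdot\vartheta(\mu_x)+n_1\ell_x(-v)=\sqrt n\,z\cdot\{\vartheta(\mu_x)-J_0\mu_x\}-n_1\int_0^1a\,v^\top\nabla^2\ell_x(-av)v\,da .$$
The derivative of $y\mapsto\vartheta(y)-J_0y$ vanishes at $\mu_0$. So the first term on the right varies with $x$ by at most $C\sqrt n\,z_0(\varepsilon+m\rho)m\rho$. The integral term and the remaining terms of $F_z$ vary by at most $Cz_0^2m^2\rho$. Since $\rho\le\varepsilon$,
$$|F_z(x)-\Phi(z)|\le Cz_0^2m^2\rho+Cne^{-cm}\le Cm^{9/2}/(\eta\sqrt n)=o(1).\tag{6}$$

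**(II) Definition of $\Psi$.** Fill the first half of the main segment with windows, each preceded by a gap of length $m$. Split the windows into $R+1$ groups of size at least $cn/(mR)$. Let $y_0,\dots,y_R$ be the group means of the features, and let
$$\mathcal G=\{\max_i\|y_i-x_*\|\le\rho/100\}.$$
By (F1) and (F2), $\mathbb P(\mathcal G^c)\le Ce^{-cm}$. We use the sample-split Taylor estimator, as in Koltchinskii and Li (2023):
$$\mathcal Ug=\sum_{j=0}^R\frac1{j!}D^jg(y_0)[y_1-y_0,\dots,y_j-y_0].$$
Clearly $\mathcal U1=1$. On $\mathcal G$, (5) with $r=\rho/4$ gives
$$|\mathcal Ug|\le2\sup_{B(x_*,\rho/2)}|g| .\tag{7}$$

By (6) and (7), on $\mathcal G$ we have $\mathcal Ue^{F_z}=e^{\Phi(z)}(1+o(1))$ uniformly in $\|z\|\le z_0$. So $\Psi(z)=\log\mathcal Ue^{F_z}$ is holomorphic there, vanishes at $0$, is real at real points, and satisfies $\Psi-\Phi=o(1)$. Now $z_0\ge2\eta\sqrt n$, $z_0^{-2}\le\eta$ and $z_0^{-3}\le n^{-1/2}$. Cauchy's estimate therefore transfers (2) from $\Phi$ to $\Psi$.

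**(III) Proof of (4).** Let $z=it$ with $\|t\|\le\sqrt R$, and put $g=e^{F_z}$. By (2), $\operatorname{Re}\Phi(it)\le0$. Hence $|g|\le2$ on $B(x_*,\rho)$.

Let $g_R$ be the Taylor polynomial of $g$ at $x_*$ of degree $R$. Then $|g-g_R|\le2^{1-R}$ on $B(x_*,\rho/2)$. By Lemma 1(a), this ball contains $x(v)$. Since $\|y_i\|\le1$ and $1/\rho\le n$, we always have $|\mathcal Ug_R|\le n^{CR}$. Using (7) on $\mathcal G$,
$$\mathbb E[e^{v\cdot S}\,\mathcal Ug\,\mathbf 1_{\mathcal G}]=\mathbb E[e^{v\cdot S}\,\mathcal Ug_R]+O(2^{-R}+n^{CR}e^{-cm}).$$

Under the product of the measures $Q_v$, the $y_i$ are independent with mean $x(v)$. Integrating out $y_1,\dots,y_R$ turns $\mathcal Ug_R$ into the complete Taylor expansion of $g_R(x(v))$ around $y_0$. By Lemma 1(c), the last display thus equals
$$\omega(v)\lambda(v)^{n_1}g(x(v))+O(2^{-R}+n^{CR}e^{-cm}).$$
Since $m\ge R\log^2n$, (4) follows from (3). ∎

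### B.4 Proof of Proposition 3 in Case I

Here the oscillation of $F$ need not be small, and we use a different unbiased estimator. There is a constant $\rho>0$ such that $F_z(x)$ is holomorphic and $|F_z(x)|\le C\sqrt n\|z\|$ for $\|z\|\le c\sqrt n$ and $x\in B(x_*,\rho)$.

Split the first half of the main segment into $N\asymp n$ groups of a large constant size. Let $y_i$ be the group means of the features, and let $\bar y$ be their average. Draw $G\sim\mathrm{Gamma}(N+1,1)$ and put $a_i=(y_i-\bar y)/G$. Define
$$\mathcal D=\sum_{j=0}^N\mathcal D_j,\qquad\mathcal D_jg=\sum_{|I|=j}\partial_Ig(\bar y),\qquad\partial_I=\prod_{i\in I}\partial_{a_i}.$$

We have $\mathbb EG^{-j}=(N-j)!/N!$. Suppose $g(x)=L[x,\dots,x]$, with $L$ symmetric and multilinear of order $l\le N$. Expanding $y_i=\bar y+(y_i-\bar y)$ shows that $\mathbb E_G\mathcal Dg$ is the average of $L[y_{i_1},\dots,y_{i_l}]$ over distinct indices. Hence, for polynomials $g$ of degree at most $N$,
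$$\mathbb E[e^{v\cdot S}\mathcal Dg]=\lambda(v)^{n_1}g(x(v)).\tag{8}$$

Let
$$\mathcal G_0=\Big\{G\ge N/2,\ \sum_i\|y_i-x_*\|\le\rho N/500\Big\},\qquad\mathcal G=\mathcal G_0\cap\{\|\bar y-x_*\|^2\le R/n\}.$$
If the group size is large enough, (F1) and the Gamma tail bound give $\mathbb P(\mathcal G_0^c)\le Ce^{-cn}$ and $\mathbb P(\mathcal G^c)\le Ce^{-cR}$. With $\sigma=\sum_i\|a_i\|$, (5) implies
$$|\mathcal D_jg|\le(e\sigma/r)^j\sup_{B(\bar y,r)}|g| .\tag{9}$$
On $\mathcal G_0$ we take $r=\rho/4$. Then $2e\sigma/r\le1/2$ and $\|a_i\|\le4/N$.

**(I) The logarithm exists.** We use Dobrushin's induction for polymer models (see Scott and Sokal 2005). For $U\subseteq[N]=\{1,\dots,N\}$, let $\mathcal Z(U)$ be the sum of $\prod_I\partial_IF_z(\bar y)$ over all families of disjoint nonempty subsets $I$ of $U$. Then $\mathcal De^{F_z}=e^{F_z(\bar y)}\mathcal Z([N])$, and for $i\in U$,
$$\mathcal Z(U)=\mathcal Z(U\setminus i)+\sum_{i\in I\subseteq U}\partial_IF_z(\bar y)\,\mathcal Z(U\setminus I).$$
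On $\mathcal G_0$, for $\|z\|\le c\sqrt n$ with $c$ small, (5) gives
$$\sum_{I\ni i}2^{|I|-1}|\partial_IF_z(\bar y)|\le\sup|F_z|\,\frac{e\|a_i\|}r\sum_{j\ge1}j(2e\sigma/r)^{j-1}\le\tfrac12 .$$
Induction on $|U|$ now yields $|\mathcal Z(U)/\mathcal Z(U\setminus i)-1|\le1/2$. Indeed, the induction hypothesis gives $|\mathcal Z(U\setminus I)/\mathcal Z(U\setminus i)|\le2^{|I|-1}$.

So $\Psi=\log\mathcal De^{F_z}$ is holomorphic and $O(n)$ for $\|z\|\le c\sqrt n$. It vanishes at $0$ and is real at real points. Cauchy's estimate gives the cubic bound in (2). It also gives $\operatorname{Re}\Psi(it)\le C\|t\|^2$ on $\mathcal G_0$.

**(II) The Hessian.** Put $\mathsf p_l=\sum_i\partial_{a_i}^l$, so that $\mathsf p_1=0$. By Newton's identities, $\mathcal D_j$ is the average, over permutations of $j$ elements, of the signed products $\prod\mathsf p_l$ taken over the cycle lengths $l$. Only permutations without fixed points contribute. Hence $\mathcal D_1=0$ and $\mathcal D_2=-\mathsf p_2/2$, and (5) gives $|\mathcal D_jg|\le(Cj/\sqrt N)^j\sup|g|$.

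Use this bound for $3\le j\le N^{1/4}$, and (9) for larger $j$. On $\mathcal G_0$ we get
$$\mathcal Dg=g(\bar y)-\tfrac12\sum_i\partial^2_{a_i}g(\bar y)+O(n^{-3/2})\sup|g| .$$

Write $F_z(x)=\sqrt n\,z\cdot f_1(x)+\frac12z^\top f_2(x)z+\cdots$. Here $f_1(x)=\vartheta(\nabla\ell_x(0))-J_0\nabla\ell_x(0)$, and $f_2$ is holomorphic and bounded. With $\tilde f=f_1-f_1(\bar y)$,
$$\nabla^2\Psi(0)=\mathcal Df_2+n\{\mathcal D(\tilde f\tilde f^\top)-\mathcal D\tilde f\,\mathcal D\tilde f^\top\}=f_2(x_*)+O\big(\|\bar y-x_*\|+\|Df_1(\bar y)\|^2+n^{-1/2}\big).$$
On $\mathcal G$, the error is $O(\sqrt{R/n}+R/(n\eta))$, which is an arbitrarily small multiple of $\eta$. Since $f_2(x_*)=\nabla^2\Phi(0)$, (2) holds.

**(III) Proof of (4).** Let $\|t\|\le c\sqrt R$ and $g=e^{F_{it}}$, so that $|g|\le e^{C\sqrt{nR}}$ on $B(x_*,\rho)$. Let $g_l$ be its Taylor polynomial at $x_*$ of degree $l=\lfloor c'n\rfloor\le N/4$. By (9), replacing $g$ by $g_l$ changes $\mathcal Dg$ on $\mathcal G_0$ by at most $2^{1-l}e^{C\sqrt{nR}}$. The same bound holds for the change in $g(x(v))$.

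Next, (9) with $r=2e\sigma+1$ always gives $|\mathcal Dg_l|\le e^{C\sqrt{nR}}\{C(1+N/G)\}^l$. Since $\mathbb E(N/G)^{2l}\le4^l$, the Cauchy–Schwarz inequality yields
$$\mathbb E|\mathcal Dg_l|\mathbf 1_{\mathcal G_0^c}\le e^{C\sqrt{nR}}C^le^{-cn}.$$
Choose $c'$ small, and then $\eta_0$ small. All these errors are then $O(e^{-cn})$. The event $\mathcal G_0\setminus\mathcal G$ contributes at most $Ce^{C\|t\|^2-cR}$, which is $O(e^{-cR})$ when $\|t\|^2/R$ is small. Now (8) and (3) give (4). ∎

## Appendix C. Lower bounds

In this appendix the constants depend on $P_0,e,\tau_0$. Put
$$\kappa(\tau)=\log\mathbb E_0e^{\tau\psi},\quad a(\tau)=f(\mathbb E_\tau Y),\quad s^2=\mathbb E_0\psi^2,\quad\kappa_3=\mathbb E_0\psi^3,\quad\mathfrak h=(\mathfrak s-\kappa_3)/3 .$$
The functions $\kappa,a,\varsigma$ are holomorphic near $0$. The first two derivatives of $\mathbb E_\tau Y$ at $0$ are $\mathbb E_0(\psi Y)$ and $\mathbb E_0\{\psi^2(Y-\mu)\}$. Also $\varsigma(\tau)=\operatorname{Var}_\tau(Df(\mathbb E_\tau Y)[Y])$. Therefore
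$$\kappa''(0)=a'(0)=\varsigma(0)=s^2,\quad\kappa'''(0)=\kappa_3,\quad a''(0)=\kappa_3+\mathfrak h,\quad\varsigma'(0)=\kappa_3+2\mathfrak h.\tag{10}$$
Let $\bar\psi$ be the sample mean of $\psi$.

### C.1 Proof of Theorem 2(i)

We may assume $\eta\ge n^{-1/2}$. Let $\hat f$ be the plug-in estimate of $a(\tau)$, truncated to a large bounded interval. Let $T$ be the projection of $e\cdot\hat\theta$ on the interval with endpoints $\hat f\pm n^{-1/2}\log n$.

By (F1), $\sqrt n|\hat f-a(\tau)|\le\frac12\log n$ outside an event of superpolynomially small probability. So $T=e\cdot\hat\theta$ outside an event of probability $2\delta+O(n^{-2})$. It follows that the first four moments of $\sqrt n(T-a(\tau))$ under $P_\tau$ are within
$$\delta'=C(\delta+n^{-2})\log^4n$$
of those of $\mathcal N(0,\sigma^2(\tau))$. Suppose, for a contradiction, that $\delta'\le c_0/(n\eta)$.

Put $\alpha=a'/\kappa''$ and $\varsigma_0=a'^2/\kappa''$. By (10), $\varsigma-\varsigma_0=O(\tau^2)$. Hence $\sigma^2-\varsigma_0=O(\eta)$ for $|\tau|\le\sqrt\eta$. Define smooth functions $n_j$ by
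$$\mathcal L(z,\tau):=e^{-z^2\varsigma_0(\tau)/2}\,\mathbb E_\tau e^{z\sqrt n(T-a(\tau))}=1+\sum_{j\ge1}n_j(\tau)z^j .$$
For $|\tau|\le\sqrt\eta$, we have $n_1,n_3=O(\delta')$, $n_2=O(\eta)$ and $n_4=O(\eta^2+\delta')$.

Let $W_\tau=\sqrt n\{T-a(\tau)-\alpha(\tau)(\bar\psi-\kappa'(\tau))\}$ and $\tau'=\tau-\alpha(\tau)z/\sqrt n$. A change of measure gives $\mathbb E_\tau e^{zW_\tau}=e^{U}\mathcal L(z,\tau')$, where
$$U=n\{\kappa(\tau')-\kappa(\tau)-(\tau'-\tau)\kappa'(\tau)\}+\sqrt n\,z\{a(\tau')-a(\tau)\}+z^2\varsigma_0(\tau')/2 .$$
The terms of $U$ of order at most two in $z$ cancel. By (10),
$$U=(-\mathfrak s/6+O(\tau))z^3/\sqrt n+O(z^4/n).$$

Expand in $z$, and average over $\tau$ with a fixed smooth bump density rescaled to $[-\sqrt\eta,\sqrt\eta]$. We integrate by parts, as in the van Trees inequality (Gill and Levit 1995). Each term $n^{-l/2}n_j^{(l)}(\tau)$, multiplied by a fixed smooth function, has average $O((n\eta)^{-l/2}\sup|n_j|)$. The averaged moments $\bar m_j$ of $W_\tau$ therefore satisfy
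$$\bar m_2=O(\eta),\qquad\bar m_3=-\mathfrak s/\sqrt n+O(\sqrt{\eta/n}+\delta'),\qquad\bar m_4=O(\eta^2+1/n+\delta').$$

Since $\delta'\le c_0/\sqrt n$, the inequality $\bar m_3^2\le\bar m_2\bar m_4$ gives $\mathfrak s^2/2\le C(c_0^3+\eta+c_0)$ for small $c_0$ and large $n$. This is false when $c_0$ is small enough. Hence $\delta'>c_0/(n\eta)$. ∎

### C.2 Proof of Theorem 2(ii)

Put $\bar\eta=\max(\eta,n^{-1/3})$, $E=n\bar\eta^3\ge1$ and $L^2=C_3E\log(1/\bar\eta)$. The constant $C_3\ge1$ is chosen below, and $\eta_0$ is chosen last, so that $L\le\sqrt n$. Since $\bar\eta\le C\eta$, it suffices to show that $\delta>e^{-L^2}$. Assume the contrary.

**(I) The joint transform.** Let $T$ be $\sqrt n(e\cdot\hat\theta-a(0))$ clipped to $[-L,L]$. With $\tau=h/\sqrt n$, put
$$H(z,h)=\mathbb E_0e^{zT+h\sqrt n\bar\psi},\qquad H_0(z,h)=\exp\{n\kappa(\tau)+\sqrt n\,z(a(\tau)-a(0))+\tfrac{1+\eta}2z^2\varsigma(\tau)\}.$$
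Let $|z|,|h|\le2\epsilon L$, where $\epsilon$ is a small constant.

For real $h$, we have $H=e^{n\kappa(\tau)}\mathbb E_\tau e^{zT}$. Under $P_\tau$, the unclipped variable is within $\delta$ of a Gaussian variable with mean $O(\epsilon L)$ and bounded variance. By integration by parts, replacing $T$ by the clipped Gaussian changes $\mathbb E_\tau e^{zT}$ by at most $2\delta L|z|e^{L|z|}$. Removing the clipping changes it by at most $Ce^{-cL^2}$. Thus $|H-H_0|\le Ce^{-cL^2}$ for real $h$, where $c$ does not depend on $\epsilon$ once $\epsilon$ is small.

For complex $h$, both functions are at most $e^{C\epsilon L^2}$ in modulus. Apply the two-constants theorem in the upper and lower half-discs. At points $|h|\le\epsilon L$, the real diameter has harmonic measure at least an absolute constant. After fixing $\epsilon$ small, we obtain
$$|H(z,h)-H_0(z,h)|\le Ce^{-c_2L^2}\qquad\text{for complex }|z|,|h|\le\epsilon L .$$

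Let $W=T-\sqrt n\bar\psi$ and $M(z)=H_0(z,-z)=\sum_jm_jz^j/j!$. Cauchy's estimate gives
$$|\mathbb E_0W^j-m_j|/j!\le Ce^{-c_2L^2}(\epsilon L)^{-j}.\tag{11}$$

**(II) The numbers $m_j$ are far from being moments.** By (10),
$$\log M(z)=\eta s^2z^2/2-\mathfrak sz^3/(6\sqrt n)+O(\eta|z|^3/\sqrt n+|z|^4/n).$$
Take $x=\pm B\bar\eta\sqrt n$ with $\mathfrak sx>0$. For a large constant $B$ and small $\bar\eta$,
$$\log M(2x)-2\log M(x)\le E(s^2B^2-|\mathfrak s|B^3+C\bar\eta B^4)\le-1 .$$
Also $|\log M(z)|\le C_2E$ for $|z|\le4|x|$. Hence $M(x)^2-M(2x)\ge e^{-2C_2E}/2$, and $|m_j||2x|^j/j!\le2^{-j}e^{C_2E}$.

Let $P(w)=\sum_{j\le k}(xw)^j/j!$. The coefficients of $P$ and $P^2$ agree with those of $e^{xw}$ and $e^{2xw}$ up to degree $k$. In higher degrees they differ by factors in $[0,1]$. For small $\bar\eta$ we have $2|x|/(\epsilon L)\le1/\bar\eta$. By (11), both $|\mathbb E_0P(W)-M(x)|$ and $|\mathbb E_0P(W)^2-M(2x)|$ are therefore at most
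$$2^{-k}e^{C_2E}+C(2k+1)\bar\eta^{-2k}e^{-c_2L^2}.$$

Take $k=\lceil CE\rceil$ with $C$ large, and then $C_3$ large. This bound is then below $e^{-3C_2E}/20$. It follows that $(\mathbb E_0P(W))^2>\mathbb E_0P(W)^2$, which is impossible. ∎

## Appendix D. Analysis of the online algorithm

**Lemma 2.** *Let $Z\sim\mathcal N(0,I)$ be independent of $\Xi$. Suppose that $\mathbb E\,\Xi(Z)=0$ and $\mathbb E(|\Xi(Z)|-1)_+\le e^{-m}$. Put $\mathsf q(t)=e^{\|t\|^2/2}\,\mathbb E[e^{it\cdot Z}\Xi(Z)]$. The characteristic function $\chi$ of $\mathrm{Tilt}(\Xi)$ satisfies $|\chi(t)|\le e^{-m\|t\|^2/2}$ for all $t$, and*
$$|\chi(t)-\exp\{-5m\|t\|^2/2+m\mathsf q(t)\}|\le Ce^{-cm}\qquad\text{for }\|t\|\le1/2 .$$

*Proof.* The last $m$ summands are never redrawn, which gives the first bound. Now let $\|t\|\le1/2$. A summand that is subject to redrawing has characteristic function $e^{-\|t\|^2/2}(1+\tilde{\mathsf q}/2)$, where
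$$\tilde{\mathsf q}=e^{\|t\|^2/2}\,\mathbb E\{e^{it\cdot Z}[\Xi(Z)]\}-\mathbb E\{[\Xi(Z)]\}.$$
Thus $|1+\tilde{\mathsf q}/2|\le e^{1/8}$, $|\tilde{\mathsf q}-\mathsf q|\le3e^{-m}$, and
$$\chi(t)=e^{-5m\|t\|^2/2}\,\mathbb E(1+\tilde{\mathsf q}/2)^{\min(\nu,4m)}.$$
Replacing the minimum by $\nu$ costs at most
$$2\mathbb E[e^{\nu/8};\nu>4m]\le2\,\mathbb E[2^\nu]\,(e^{1/8}/2)^{4m}\le2e^{-m/4}.$$
Finally, $\mathbb E(1+\tilde{\mathsf q}/2)^\nu=e^{m\tilde{\mathsf q}}=e^{m\mathsf q}(1+O(me^{-m}))$. ∎

*Proof of Theorem 3.* Put $E=n\eta^3\ge m^{13}$. Then $N\asymp n\eta/m$ and $1/s\asymp m\sqrt{\eta/E}$. Also $m/\log n\to\infty$, so $e^{-cm}$ absorbs powers of $n$.

There are at most $10m$ calls of Pilot and Solve. Together with the blocks read by $\Xi_1$, they use fewer than $\eta n/2$ observations. So the data suffice unless $\nu'>(1+\eta/2)N$, which has probability at most $e^{-cE/m}$. The schedule depends only on the Poisson variables. By (F2), we may therefore assume an unlimited supply of independent stationary batches and blocks.

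We call an event *typical* if it fails with probability at most $Ce^{-cm^2}$.

**(I) Pilot and Solve.** Put $\varepsilon_1=\eta m^2/\sqrt E\asymp m/\sqrt B$. By (F1), typically all batch means of $Y$ are within $C\varepsilon_1$ of $\mu$. By A4, $I-\mathsf SA$ is a contraction in the equivalent norm $\sup_j(1-1/K)^{-j}\|(I-\mathsf SA)^jx\|$. It remains a contraction after a perturbation of size $C\varepsilon_1$. So, typically,
$$\|\mathrm{Pilot}-u^\star\|\le C\varepsilon_1,\qquad\|\mathrm{Solve}(g)-A^{-1}g\|\le C\varepsilon_1\|g\| .$$
Independence of the batches also gives $\mathbb E\,\mathrm{Solve}(g)=A^{-1}g+O(e^{-cm}\|g\|)$. We condition on a typical $u_0$.

**(II) The first tilt is small.** For a block, put $\zeta_*=\zeta(u^\star)$ and $\tilde A=M^{-1/2}\sum_k(\mathbf A(X_k)-A)$. Then
$$\zeta(u)-\zeta_*=-(\sqrt MA+\tilde A)(u-u^\star).\tag{12}$$
For a typical pilot $u$, this is $O(\varepsilon_2)$, where $\varepsilon_2=\sqrt M\varepsilon_1\asymp m^{5/2}\sqrt{\eta/E}$. Typically, $\|\zeta_*\|,\|\tilde A\|\le m$ for all blocks, and the Gaussian argument $x$ satisfies $\|x\|\le m$.

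A mixed moment of three centered terms decays geometrically in the larger of the two time gaps. Hence $\mathbb E\zeta_*^{\otimes3}=O(M^{-1/2})$. Apply Hoeffding's inequality after truncation at $m$. The averages over the blocks used by one call of $\Xi_1$ typically satisfy
$$\|\operatorname{avg}\zeta_*\|\le Cm^2/s,\qquad\|\operatorname{avg}\zeta_*^{\otimes3}\|\le C(M^{-1/2}+m^4/s).$$

Let $\mathrm{He}_2(\zeta)=(x\cdot\zeta)^2-\|\zeta\|^2$ and $\mathrm{He}_3(\zeta)=(x\cdot\zeta)^3-3\|\zeta\|^2x\cdot\zeta$. Since $N/m=s^2/\eta$, expanding the exponential gives
$$\Xi_1(x)=-\frac1\eta\operatorname{avg}\Big\{\frac{\mathrm{He}_2(\zeta(u_0))-\mathrm{He}_2(\zeta(u'))}2+\frac{\mathrm{He}_3(\zeta(u_0))}{6s}+O\Big(\frac{m^8}{s^2}\Big)\Big\}.$$
Substitute (12). The terms quadratic in $\zeta_*$ cancel in the first fraction. Typically, therefore,
$$|\Xi_1(x)|\le\frac C\eta\Big\{m^2\Big(\varepsilon_2^2+\frac{m^2\varepsilon_2}s+m^2\varepsilon_1\Big)+\frac{m^3}s\Big(m^2\varepsilon_2+\frac1{\sqrt M}+\frac{m^4}s\Big)+\frac{m^8}{s^2}\Big\}\le\frac{Cm^6}{\sqrt E}\le1 .$$
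We always have $\|h\|,\|h'\|\le C\sqrt M/s\le1$, so $\mathbb E\,\Xi_1(Z)^2\le Cn^2$. By the Cauchy–Schwarz inequality, the hypothesis of Lemma 2 holds.

**(III) The vector $g$ is Gaussian.** Let $\Omega=\mathbb E[\zeta(u')\zeta(u')^\top]$, where the expectation includes the pilot $u'$. This matrix does not depend on $u_0$. By (12) and $\mathbb E\zeta_*=0$,
$$\Omega=\Omega_\infty+O(1/M+\varepsilon_1+\varepsilon_2^2)=\Omega_\infty+O(\eta).$$
Gaussian integration gives
$$m\,\mathsf q(st)=-N\,\mathbb E\{e^{it\cdot\zeta(u_0)}-1-it\cdot\zeta(u_0)\}-Nt^\top\Omega t/2 .$$
The Poisson sum of blocks has characteristic function $\exp\{N\mathbb E(e^{it\cdot\zeta(u_0)}-1)\}$. So for $\|st\|\le1/2$, the characteristic function of $N\sqrt Mg$ is
$$\exp\{iNt\cdot\mathbb E\zeta(u_0)-Nt^\top(\Omega+5\eta I)t/2\}+O(e^{-cm}).$$
For larger $t$, both it and this Gaussian expression are at most $e^{-ms^2\|t\|^2/2}$. Apply Proposition 2 to $\sqrt{NM}g$. Given $u_0$, the law of $g$ is within $Ce^{-cm}$ of
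$$\mathcal N\big(b-Au_0,\ (\Omega+5\eta I)/(NM)\big).$$

**(IV) The second tilt.** Outside an event of probability $Ce^{-cm}$, we have $\|g\|\le C\varepsilon_1$ and $\|v_0-A^{-1}g\|\le C\varepsilon_1^2$. Condition on such $g$ and $v_0$. Typically,
$$|\Xi_2(Z)|\le C\varepsilon_1^2/s_1\le Cm^{9/2}/\sqrt E\le1 .$$
Also $\mathbb E\,\Xi_2(Z)^2\le C^m$. So Lemma 2 applies, with $m\mathsf q(s_1t)=it\cdot(\mathbb E\,\mathrm{Solve}(g)-v_0)$. By Proposition 2 and step (I), the conditional law of $\hat u$ is within $Ce^{-cm}$ of $\mathcal N(u_0+A^{-1}g,5\eta I/n)$.

Integrate over $v_0$ and $g$. The mean becomes $u_0+A^{-1}(b-Au_0)=u^\star$. The covariance becomes $\Sigma_n/n$, where
$$\Sigma_n=\frac n{NM}A^{-1}(\Omega+5\eta I)A^{-\top}+5\eta I=\Sigma_\infty+O(\eta).$$
Neither depends on $u_0$ or on the initial law. ∎

## Appendix E. Technical lemmas

*Proof of Proposition 2.* Since $\chi\in L^2$, the law $\nu$ has a density $g$. Let $g_0$ be the density of $\nu_0$. Then $\mathsf d_{\rm tv}(\nu,\nu_0)=\int(g_0-g)_+$. On the ball of radius $L$ around the mean of $\nu_0$, this integral is at most $CL^{d/2}\epsilon$, by the Cauchy–Schwarz inequality and Plancherel's identity. Outside the ball it is at most $Ce^{-cL^2}$. Take $L^2=C\log(1/\epsilon)$. ∎

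*Proof of Proposition 1 for $n\eta^3\le C_1$.* Let $\Theta=D^3\Psi(0)$, so that $\|\Theta\|\le C/\sqrt n$. Put $s=C'/(\eta\sqrt n)$ and $\alpha=\eta/(2C_0s^2)$. For large $C'$, we have $\alpha\le1/2$, and $\|\Theta\|/(\alpha s^3)$ is as small as we wish.

Multiply the uniform density on $[-\sqrt3,\sqrt3]^d$ by one plus a small combination of product Legendre polynomials of total degree three. This produces a bounded vector $\zeta$ with mean $0$, covariance $I$ and third-moment tensor $\Theta/(\alpha s^3)$.

Let $\xi-T$ equal $s\zeta$ with probability $\alpha$, and otherwise have the law $\mathcal N(0,(V-\alpha s^2I)/(1-\alpha))$. Its first three moments are $0,V,\Theta$. Its fourth moment is at most $C(\eta s^2+\eta^2)\le C/(n\eta)$.

For $\|t\|\le c\eta\sqrt n$, the number $y=\Psi(it)-it\cdot T$ satisfies $\operatorname{Re}y\le0$ and $|y|\le C\eta\|t\|^2$. Hence $e^y=1+y+O(\eta^2\|t\|^4)$. By (2) and Cauchy's estimate, $y$ differs from its cubic Taylor polynomial by $O(\|t\|^4/(n\eta))$. Comparing with the cubic expansion of $\mathbb Ee^{it\cdot(\xi-T)}$ gives the claim. ∎

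*Proof of Proposition 1 for $n\eta^3>C_1$.* Put $r=c'\sqrt{n\eta^3}$ and
$$f(z)=\Psi(V^{-1/2}z)-T\cdot V^{-1/2}z-z\cdot z/2 .$$
By (2), for any fixed $\epsilon>0$ we can choose $c'$ so that $|f|\le\epsilon r^2$ for $\|z\|\le4r$. Choosing $C_1$ large then makes $r$ large.

**(I) A signed density.** Let $P$ be the Taylor polynomial of $e^f$ of degree $\lfloor r^2\rfloor$. The homogeneous part of $e^f$ of degree $j$ is at most $e^{\epsilon r^2}(\|z\|/4r)^j$. Hence
$$|P-e^f|\le2e^{\epsilon r^2}2^{-r^2}\quad\text{for }\|z\|\le2r,\qquad|P(z)|\le2r^2e^{\epsilon r^2+\|z\|^2/32}\quad\text{on }\mathbb C^d .\tag{13}$$
Define
$$k(x)=(2\pi)^{-d}\int_{\mathbb R^d}e^{z\cdot z/2-z\cdot x}P(z)\,dt,\qquad z=s+it .$$
This function is real, does not depend on $s\in\mathbb R^d$, and satisfies $\int e^{z\cdot x}k(x)\,dx=e^{z\cdot z/2}P(z)$. The choice $s=x$ gives
$$|k(x)|\le Cr^2e^{\epsilon r^2-\|x\|^2/3}.\tag{14}$$

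**(II) Positivity for $\|x\|\le r$.** We use the saddle-point method (cf. Saulis and Statulevičius 1991). For $\|z\|\le2r$ we have $\|\nabla f\|\le\epsilon r$, and the second derivatives of $f$ in unit directions are at most $\epsilon$. Brouwer's theorem gives a real $s$ with $s+\nabla f(s)=x$ and $\|s-x\|\le\epsilon r$.

Put $E_s=\|s\|^2/2-s\cdot x\ge-\|x\|^2/2$. For $\|t\|\le r$,
$$z\cdot z/2-z\cdot x+f(z)=E_s+f(s)-\|t\|^2/2+O(\epsilon\|t\|^2).$$
For small $\epsilon$, the integral of the exponential of this expression over $\|t\|\le r$ has real part at least $ce^{E_s-\epsilon r^2}$. By (13), replacing $e^f$ by $P$ and adding the region $\|t\|>r$ changes it by at most $Cr^2e^{E_s+\epsilon r^2-r^2/4}$. Therefore
$$k(x)\ge ce^{-\epsilon r^2-\|x\|^2/2}\qquad\text{for }\|x\|\le r .\tag{15}$$

**(III) Moving the tail into the bulk.** Let $l=\lceil\kappa r^2\rceil$ and $Q=[0,(l+1)/r)^d$, with $\kappa$ so small that $Q$ lies in the ball of radius $r/4$. Each $y\in Q$ belongs to exactly one grid $(a+\{0,\dots,l\}^d)/r$ with $a\in[0,1)^d$. Let $L_y$ be the product Lagrange polynomial of the node $y$ in this grid.

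Averaging the interpolation formula over $a$ gives
$$g(x)=r^d\int_Qg(y)L_y(x)\,dy$$
for every polynomial $g$ of degree at most $l$. Each of the $d$ factors of $L_y(x)$ is at most
$$2^l(r\|x\|+l+1)^l/l!\le(12d)^le^{(r\|x\|+l+1)/(6d)} .$$
So $|L_y(x)|\le C^le^{r\|x\|/6}$. Define
$$\nu(y)=k(y)\mathbf 1_{\|y\|\le r}+\mathbf 1_Q(y)\,r^d\int_{\|x\|>r}L_y(x)k(x)\,dx .$$

By (14), the second term is at most $C^le^{\epsilon r^2-r^2/8}$ in absolute value. By (15), $k\ge ce^{-\epsilon r^2-r^2/32}$ on $Q$. Thus $\nu\ge0$ when $\kappa$ and $\epsilon$ are small. By the interpolation identity, $\nu$ and $k$ have the same moments up to order $l$. In particular, $\nu$ is a probability density, and it is supported in the ball of radius $r$.

The function $\int e^{z\cdot y}\nu(y)\,dy-e^{z\cdot z/2+f(z)}$ therefore vanishes to order $l$ at $0$. It is at most $2e^{r^2}$ for $\|z\|\le r$. By the Schwarz lemma, it is at most $(C\|z\|/r)^{\kappa r^2}$ there. Take $\xi=T+V^{1/2}\xi'$ with $\xi'\sim\nu$, and evaluate at $z=iV^{1/2}t$. This proves the claim with $c_1=\kappa c'^2$. ∎
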